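# The Limits of Pooling in Semi-parametric Multitask Learning with Neyman-Orthogonal Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ tasks of size $n$ share a target parameter but have unrelated nuisances, each learned at rate $1/s(n)$. Chen and Mukherjee (2026) bound the error of a pooled orthogonal estimator by $(mn)^{-1/2}+s(n)^{-2}$. The second term does not decrease with $m$, and we find its optimal replacement. We consider losses that are quadratic in a scalar target, and nuisances that are Lipschitz functions of a possibly infinite-dimensional mean with second-moment spectrum $\sigma_1^2\ge\sigma_2^2\ge\cdots$. The minimax error is of order

$$
\frac1{\sqrt{mn}}+\frac1n\Big\{\frac1L\Big(\sum_{k\le L}\sigma_k\Big)^2+\sum_{L<k\le n}\sigma_k^2\Big\},\qquad L=\min\{n,\lceil\log(em)\rceil\},
$$

uniformly in $m$, $n$ and the spectrum. The nuisance term can therefore be reduced by a factor between $1$ and $L$, and the spectrum determines which. For a $p$-dimensional nuisance, the optimal term is $p^2/\{n\max(p,L)\}$. For each $s(n)=n^\beta$ with $1/4<\beta<1/2$, we construct one fixed model in which even infinitely many tasks leave an error of order $s(n)^{-2}$. The upper bound averages the loss against a signed nuisance estimate. The lower bound comes from a weighted secret-sharing scheme.

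## 1. Introduction

Multitask learning pools related data sets in order to estimate what they have in common (Duan and Wang, 2023). In semiparametric problems each task also has its own nuisance, whose first-order effect can be removed by a Neyman-orthogonal loss (Chernozhukov et al., 2018). Chen and Mukherjee (2026), henceforth CM, combine such losses with adaptive fusion. For a cluster of $m$ tasks of size $n$, their error bound is $(1+b)N^{-1/2}$, where $N=mn$ and $b\asymp\sqrt N\,s(n)^{-2}$. They obtain the pooled rate when $b=O(1)$ and oracle normality when $b=o(1)$. The first condition caps the cluster size at $m\lesssim s(n)^4/n$. We ask how much of this cap is due to their estimator and how much is due to the problem.

The cap is a form of the incidental parameter problem (Neyman and Scott, 1948). Additional smoothness can lift it. For nuisances of bounded dimension, orthogonality of order $q$ (Mackey et al., 2018) permits $m=o(n^q)$ (Bonhomme et al., 2024, 2026), and Escanciano and Terschuur (2026) study the variance cost of second-order corrections. CM assume only a bounded second derivative in the nuisance, which these methods cannot exploit to improve the rate.

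Existing lower bounds cover two ends of the problem. For a single task, a quadratic nuisance term is unavoidable for twice differentiable functionals in high dimension (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). It is also unavoidable over neighborhoods of a supplied nuisance estimate (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). For many parameters of fixed dimension, polynomial approximation and deconvolution gain a logarithm (Lepski et al., 1999; Cai and Low, 2011; Dedecker and Michel, 2013). The closest result of this kind is that of Vinayak et al. (2019), who learn a population of binomial parameters to accuracy $\{n\min(n,\log m)\}^{-1/2}$. Our scalar case is what that work would suggest. To our knowledge, the interaction between the number of tasks and the nuisance dimension has not been determined, even for a flat spectrum.

**Our Contribution.** We determine this interaction for every spectrum.

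- We obtain the minimax rate for all $m$ and $n$, with no logarithmic gap (Theorem 1).
- We prove the lower bound in models satisfying the assumptions of CM. When $\log(em)\le n$, the data can be Gaussian with known covariance (Theorem 2).
- We give the necessary and sufficient replacement for $b=o(1)$ in the oracle normal limit (Theorem 3).
- We exhibit a fixed model in which the rate of CM cannot be improved by any number of tasks (Theorem 4).

**Notations:** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the $\ell^2$ norm, and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. The variation of a signed measure $Q$ is $|Q|$, and TV is total variation distance. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on the constant $\Lambda$ below and, in the examples, on $\beta$.

## 2. Method: Signed Orthogonal Pooling

### 2.1 Problem Setup

We consider one cluster of $m$ independent tasks with common target $\theta^*\in[-1,1]$. Task $j$ has $2n$ i.i.d. observations from $P_j$, where $n\ge4$. As in CM, they are split into halves $\mathcal D_{j,1}$ and $\mathcal D_{j,2}$, and $N=mn$.

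**Nuisance structure.** Each task has a known feature map $W_j(z)\in\mathbb R^{\mathbb N}$ with unknown mean $\mu_j=\mathbb E W_j(Z)$. The nuisance is $\eta_j^*=G_j(\mu_j)$ for a known map $G_j$ on $\ell^2$. Functions of moment vectors, of distribution functions and of kernel mean embeddings have this form.

**Loss.** The loss $\ell_j(\theta,\eta,z)$ is quadratic in $\theta$. We write its score as

$$
\psi_j(\theta,u,z)=\partial_\theta\ell_j(\theta,G_j(u),z)=a_j(u,z)\theta-b_j(u,z),
$$

with $a_j,b_j$ jointly measurable.

**Spectrum.** A known sequence $1=\sigma_1\ge\sigma_2\ge\cdots\ge0$ bounds the second moments of the features (Assumption 1). For $J\in[n]$, put

$$
S_J=\sum_{k\le J}\sigma_k,\qquad F(J)=\frac1n\Big\{\frac{S_J^2}{J}+\sum_{J<k\le n}\sigma_k^2\Big\},\qquad s(n)^{-2}=F(1).
$$

Throughout, $L=\min\{n,\lceil\log(em)\rceil\}$. By Lemma B.1, the sample mean truncated after $n$ coordinates estimates $\mu_j$ with mean squared error at most $2F(1)$. Thus $s(n)$ has the same meaning as in CM.

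### 2.2 Two-Stage Signed Estimator

A plug-in estimator has bias of the order of the mean squared error of its nuisance estimate. We replace that estimate by a random signed measure. The measure is noisy, but its expectation concentrates more tightly around $\mu_j$, and averaging over tasks removes the noise.

**Stage 1: Task-local signed estimates.** Fix $J\in[n]$ and a Schwartz probability density $\kappa$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Set $n_0=\lfloor n/4\rfloor$, $\lambda=n_0/e^2$ and $H=\{k\le J:\sigma_k>0\}$. Define

$$
h_k^2=\frac{\sigma_kS_J}{\lambda J},\qquad q(v)=\prod_{k\in H}h_k^{-1}\kappa(v_k/h_k),\quad v\in\mathbb R^H .
$$

Take four disjoint subsamples of size $n_0$ from $\mathcal D_{j,1}$. For $k\le n$, let $\hat\mu_{jk}$ be the median of the means of feature $k$ in the first three subsamples. Put $\hat\mu_{jk}=0$ for $k>n$.

Let $W^{(1)},\dots,W^{(n_0)}$ be the features in the fourth subsample. Draw an independent $M\sim\mathrm{Poisson}(\lambda)$. If $M\le n_0$, set

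$$
\hat q_j=\prod_{i=1}^{M}\Big(1-\frac1\lambda\sum_{k\in H}W^{(i)}_k\,\partial_k\Big)q,\qquad \hat Q_j=\hat q_j(v)\,dv\otimes\delta_{(\hat\mu_{jk})_{k\notin H}} .
\tag{1}
$$

If $M>n_0$, set $\hat Q_j=\delta_{\hat\mu_j}$. In both cases $\hat Q_j$ has total mass one. Formula (1) combines a deconvolution kernel (Stefanski and Carroll, 1990) with the Poisson product estimator of an exponential (see Beskos et al., 2006). It does not require the law of $W_j$.

**Stage 2: Pooling.** Compute

$$
\hat A=\frac1N\sum_{j}\sum_{Z\in\mathcal D_{j,2}}\int a_j(u,Z)\,\hat Q_j(du),
$$

and compute $\hat B$ in the same way from $b_j$. The estimator $\hat\theta$ is $\hat B/\hat A$ clipped to $[-1,1]$, with $\hat\theta=0$ if $\hat A\le0$.

**Choice of order.** We take $J=\max\{1,\lfloor c_1L\rfloor\}$ for an absolute constant $c_1$ given in Appendix D.2.

**Remark (Unknown clusters).** Under the separation and pilot conditions of CM, their thresholding rule finds the true partition with probability tending to one. On that event, applying our estimator to each estimated cluster gives the estimator above. Our rate, in probability, and our normal limit therefore carry over. Lower bounds for a known partition also apply to an unknown one.

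## 3. Theoretical Analysis

Fix $\Lambda\ge2$. Both assumptions are imposed on every task.

**Assumption 1 (Nuisance spectrum).** For every finitely supported $v$, $\ \mathbb E\langle v,W_j\rangle^2\le\sum_k\sigma_k^2v_k^2$.

**Assumption 2 (Loss regularity).** For every $u\in\ell^2$:

1. **Curvature and score.** $\mathbb E a_j(\mu_j,Z)\ge1/\Lambda$ and $\mathbb E\psi_j(\theta^*,\mu_j,Z)=0$. Both variables have $L^2$ norm at most $\Lambda$.
2. **Orthogonality.** $|\mathbb E\psi_j(\theta^*,u,Z)|\le\Lambda\|u-\mu_j\|^2$.
3. **Continuity.** Both $a_j(u,Z)-a_j(\mu_j,Z)$ and $\psi_j(\theta^*,u,Z)-\psi_j(\theta^*,\mu_j,Z)$ have $L^2$ norm at most $\Lambda\|u-\mu_j\|$.

**Discussion of assumptions.** CM impose three conditions.

- Their *loss condition* requires convexity, curvature, moments of the score and Hessian, and a Lipschitz Hessian. It also requires $D_\eta\partial_\theta\ell[h]$ to have mean zero at the truth. Finally, $\mathbb E|D_\eta\partial_\theta\ell[h]|^2$ and $\mathbb E|D^2_\eta\partial_\theta\ell[h,h]|$ must be $O(\|h\|^2)$ along segments from the truth to the nuisance realization set.
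- Their *nuisance condition* requires mean squared error $O(s(n)^{-2})$, with $n^{1/4}\ll s(n)\lesssim n^{1/2}$.
- Their *pilot condition* requires initial estimates with error $o_P(n^{-\alpha})$, uniformly over tasks, for some $\alpha>0$.

If $G_j$ is Lipschitz with values in the realization set, their loss condition and Taylor's formula give Assumption 2, with one exception: we ask for continuity of $a_j$ in $L^2$ rather than $L^1$. Our lower-bound examples have $a_j\equiv1$.

A *specification* is a choice of $(W_j,a_j,b_j)_{j\in[m]}$, and it is known to the statistician. Define

$$
\mathcal R(m,n)=\sup_{\text{specifications}}\ \inf_{\tilde\theta}\ \sup_{\theta^*,P_1,\dots,P_m}\mathbb E|\tilde\theta-\theta^*| .
$$

The inner supremum is subject to Assumptions 1 and 2, and estimators may be randomized.

**Theorem 1 (Minimax rate).** *For every spectrum and all $m\ge1$, $n\ge4$,*

$$
c\{N^{-1/2}+F(L)\}\le\mathcal R(m,n)\le C\{N^{-1/2}+F(L)\}.
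$$

*The estimator $\hat\theta$ satisfies the upper bound for every specification.*

The bound of CM is $N^{-1/2}+F(1)$, and $F(1)/L\le F(L)\le F(1)$. Pooling reduces the contribution of the first $L$ nuisance coordinates, while the others contribute in full. The quantity $\sqrt{nLF(L)}$ is equivalent to Holmstedt's (1970) expression for the $K$-functional of $(\sigma_k)_{k\le n}$ between $\ell^1$ and $\ell^2$.

The lower bound uses a known function $\phi$ and the model

$$
Z=(Y,W),\qquad Y=\theta^*+\phi(\mu_j)+\varepsilon,\qquad \mathbb EW=\mu_j,
\tag{2}
$$

where $\varepsilon\sim\mathcal N(0,1)$ is independent of $W$. Its orthogonal loss is

$$
\ell\big(\theta,(u,g),z\big)=\tfrac12\{\theta-y+\phi(u)+\langle g,w-u\rangle\}^2,\qquad \eta_j^*=(\mu_j,\nabla\phi(\mu_j)).
\tag{3}
$$

**Theorem 2 (Indistinguishable targets).** *There is an absolute $c>0$ with the following property. Fix a spectrum, $m$ and $n$, and let $\Delta=cF(L)$. There exist $\phi\in C^\infty(\mathbb R^n)$ with $\|\nabla^2\phi\|_{\rm op}\le1$, a finite family of laws for $W$ indexed by their means, and priors $\Pi_0,\Pi_1$ on these means. Let $\mathbb P_t$ be the law of all the data in (2) when $\theta^*=t\Delta$ and the $\mu_j$ are i.i.d. from $\Pi_t$. Then:*

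1. *$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/(6m^2)$. If $\log(em)\le n$, the family can be Gaussian with known covariance.*
2. *Every member satisfies Assumptions 1 and 2 and the loss condition of CM, with absolute constants. Their other two conditions also hold if $s(n)\gg n^{1/4}$ and $\log m\le\sqrt n$.*

We next turn to inference. Let $\Psi=m^{-1}\sum_j\mathbb Ea_j(\mu_j,Z)$ and $\Omega=m^{-1}\sum_j\mathbb E\psi_j(\theta^*,\mu_j,Z)^2$.

**Theorem 3 (Asymptotic normality).** *Let $m,n\to\infty$.*

1. *Suppose Assumptions 1 and 2 hold, $|\theta^*|<1$ is fixed, $\Omega$ is bounded away from zero, and the scores at the truth have uniformly bounded moments of some order $r>2$. If $\sqrt N F(L)\to0$, then $\sqrt N\,\Psi\,\Omega^{-1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,1)$.*
2. *If $\liminf\sqrt NF(L)>0$, then for no estimator $\tilde\theta$ and no $v>0$ does $\sqrt N(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,v)$ hold uniformly over the models of Theorem 2.*

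Part 1 is the oracle limit of CM, with $\sqrt NF(1)\to0$ weakened to $\sqrt NF(L)\to0$. Part 2 shows that it cannot be weakened further.

The loss in Theorem 2 depends on $(m,n)$. At nonparametric rates, one loss suffices.

**Theorem 4 (A fixed model with no gain).** *Let $\sigma_k=k^{-\beta}$ with $1/4<\beta<1/2$, so that $s(n)\asymp n^\beta$. There is one model of the form (2)–(3) on $\ell^2$ that satisfies Assumptions 1 and 2 and the loss and nuisance conditions of CM, and has the following property. For every $n$, there are two targets at distance at least $c\,s(n)^{-2}$, and two priors on the task laws, that produce exactly the same data distribution for every $m$.*

## 4. Examples

By Theorem 1, the pooled rate is attainable exactly when $\sqrt{mn}\,F(L)\lesssim1$. Evaluating $F$ gives the following table. In the first row, $p\le\sqrt n$.

| Spectrum $\sigma_k$ | CM term $s(n)^{-2}$ | Optimal term $F(L)$ | Largest $m$ with pooled rate |
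|---|---|---|---|
| $1\{k\le p\}$ | $p/n$ | $p^2/\{n\max(p,L)\}$ | $n(p+\log n)^2/p^4$ |
| $k^{-\beta}$, $\frac14<\beta<\frac12$ | $n^{-2\beta}$ | $n^{-2\beta}$ | $n^{4\beta-1}$ |
| $k^{-\beta}$, $\frac12<\beta<1$ | $1/n$ | $L^{1-2\beta}/n$ | $n(\log n)^{4\beta-2}$ |
| $k^{-1}$ | $1/n$ | $\log^2(eL)/(nL)$ | $n(\log n)^2/(\log\log n)^4$ |
| $k^{-\beta}$, $\beta>1$ | $1/n$ | $1/(nL)$ | $n(\log n)^2$ |

**Finite dimension.** The term $p/n$ is optimal until the number of tasks is exponential in $p$. In particular, the cap $m\lesssim n/p^2$ of CM is sharp once $p\gtrsim\log n$.

**Nonparametric rates.** The cap of CM is sharp throughout the second row. For $\beta$ near $1/4$ it is an arbitrarily small power of $n$. Their condition $b=O(1)$ is therefore a substantial restriction beyond the usual $n^{-1/4}$ requirement, and no estimator avoids it.

**Parametric rates.** The last three rows share the rate $s(n)\asymp\sqrt n$, for which CM require $m\lesssim n$. Each permits more tasks, by a different factor. The nuisance rate alone does not determine the limit of pooling.

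## 5. Conclusion

Under first-order orthogonality, the nuisance term of CM can be reduced from $F(1)$ to $F(L)$ and no further. This is a worst case over losses, and particular losses with more structure can allow larger gains. Our estimator is restricted to quadratic losses and to nuisances determined by a mean with a known spectral bound. It requires an integral in $O(\log m)$ dimensions, and we have not optimized its constants. Adaptation to an unknown spectrum remains open.

## Appendix A. Roadmap on the proof

For the upper bound, Lemma C.1 shows that the signed estimate leaves bias $O(F(J))$ while inflating the variance of the remainder by $e^{O(J)}$. Averaging $m$ tasks absorbs this factor when $J$ is a small multiple of $L$.

For the lower bound, we need two priors on $\mu$ whose supports have squared distance $\gtrsim F(L)$ and whose one-task laws are within $O(e^{-3L})$. Matching $L$ moments separately in every coordinate would give squared distance only about $F(1)/L$. We instead divide the moments among the coordinates, in proportion to $\sigma_k$. A sample can then reveal the parity of a few coordinates on their grids. Lemma B.2 couples the parities so that these few carry no information about the prior. Proposition C.2 builds the priors, and Lemmas B.3 and E.3 turn them into an orthogonal loss. Appendix D combines these steps, and Appendix E collects known tools.

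## Appendix B. Deterministic analysis

**Lemma B.1.** *For $1\le J\le J'\le n$,*

$$
\sigma_n^2\le F(J)\le F(1),\qquad 1/n\le F(1)\le1,\qquad F(J)\le (J'/J)F(J').
$$

*Under Assumption 1, $\|\mu_j\|\le1$ and $\sum_{k>n}\mu_{jk}^2\le\sigma_n^2$.*

*Proof.* The first two chains follow from monotonicity of $\sigma_k$, Cauchy–Schwarz and $\sigma_1=1$. For $k>J$ we have $\sigma_k\le S_J/J$. Hence

$$
S_J^2/J+\sum_{J<k\le J'}\sigma_k^2\le S_JS_{J'}/J\le S_{J'}^2/J,
$$

which gives the third inequality.

Let $v$ be the restriction of $\mu_j$ to a finite set of indices, all at least $k_0$. Then $\|v\|^4=\langle v,\mu_j\rangle^2\le\sigma_{k_0}^2\|v\|^2$. Take $k_0=1$ and $k_0=n+1$. ∎

The next lemma shares one secret bit among weighted parties, each of which holds one bit. Its constant does not depend on the weights, which is why Theorem 1 has no logarithmic gap. The link between secret sharing and polynomial approximation is due to Bogdanov et al. (2016). Benhamouda et al. (2023) give weighted schemes with longer shares and approximate secrecy.

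**Lemma B.2 (Weighted sharing).** *Let $c_0=4^{-6}$. For every probability vector $w$ on a finite set $I$, there are distributions $\nu_0,\nu_1$ on $\{0,1\}^I$ such that:*

1. *they have the same marginal on every $E\subseteq I$ with $w(E)<c_0$;*
2. *any $x\in\operatorname{supp}\nu_0$ and $x'\in\operatorname{supp}\nu_1$ differ on a set of weight at least $c_0$.*

*Proof.* If some $w_k\ge c_0$, let $\nu_t$ be the point mass with $t$ in coordinate $k$ and zeros elsewhere.

Otherwise, group the coordinates of positive weight into

$$
I_i=\{k:4^{-i}<w_k\le4^{1-i}\},\qquad i\in[R].
$$

The groups with $i<7$ are empty. Call $i$ *large* if $|I_i|\ge10\cdot2^{i-1}$. The other groups have total weight at most $\sum_{i\ge7}5\cdot2^i4^{1-i}=5/16$. So the large groups have total weight above $1/2$.

**Construction.** Let $\mathcal A$ consist of the subsets of $[R]$ whose large groups have total weight at least $1/4$. Share the bit $t$ according to $\mathcal A$ by Lemma E.1. Party $i$ receives $2^{i-1}$ bits. For each large $i$, encode that share in the coordinates $I_i$ by Lemma E.2, using independent randomness. Set all remaining coordinates to zero. The resulting law is $\nu_t$.

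**Verification.** Let $w(E)<c_0$. Say that $E$ *hits* a large group $i$ if $|E\cap I_i|>|I_i|/20$. Weights within a group differ by a factor less than four, so in that case $w(E\cap I_i)\ge w(I_i)/80$. The hit groups therefore have total weight less than $80c_0<1/4$.

Given all the shares, the coordinates of $E$ in each unhit large group are uniform, independently across groups. Thus $x_E$ is a randomized function of the shares of the hit groups. These groups do not form a member of $\mathcal A$, so the law of $x_E$ does not depend on $t$. This proves part 1.

Suppose $x\in\operatorname{supp}\nu_0$ and $x'\in\operatorname{supp}\nu_1$ agree outside $E$. They then encode the same share in every unhit large group. Those groups have weight above $1/4$, so their shares determine $t$. This contradiction proves part 2. ∎

**Lemma B.3 (Regularity of the example).** *Let $\mathbb H$ be $\mathbb R^n$ or $\ell^2$, and let $\phi:\mathbb H\to\mathbb R$ have a 1-Lipschitz, Gâteaux differentiable gradient. Suppose that $W\in\mathbb H$ satisfies Assumption 1 and that $\langle\nabla\phi(\mu),W-\mu\rangle=0$ almost surely. Write $\bar u$ for the projection of $u\in\ell^2$ onto the unit ball of $\mathbb H$, and put $G(u)=(\bar u,\nabla\phi(\bar u))$.*

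*Then (2)–(3) satisfies Assumption 2 with $\Lambda=2$. It satisfies the loss condition of CM with constants depending only on an upper bound for $\|\nabla\phi(0)\|$. The nuisance is estimable with mean squared error at most $4s(n)^{-2}$.*

*Proof.* The Hessian in $\theta$ is identically one, and the score at the truth is $-\varepsilon$. This gives all the convexity, curvature, moment and Hessian conditions. Next,

$$
\begin{aligned}
\psi(\theta^*,u,Z)-\psi(\theta^*,\mu,Z)={}&\big\{\phi(\bar u)+\langle\nabla\phi(\bar u),\mu-\bar u\rangle-\phi(\mu)\big\}\\
&+\langle\nabla\phi(\bar u)-\nabla\phi(\mu),W-\mu\rangle .
\end{aligned}
$$

The braces are at most $\|\bar u-\mu\|^2/2$ in absolute value. The last term has mean zero and $L^2$ norm at most $\|\bar u-\mu\|$. Since $\|\bar u-\mu\|\le\min\{2,\|u-\mu\|\}$, Assumption 2 follows.

At $\eta=(u,g)$ and in direction $h=(h_u,h_g)$,

$$
\begin{aligned}
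D_\eta\partial_\theta\ell[h]&=\langle\nabla\phi(u)-g,h_u\rangle+\langle h_g,W-u\rangle,\\
D^2_\eta\partial_\theta\ell[h,h]&=\nabla^2\phi(u)[h_u,h_u]-2\langle h_g,h_u\rangle .
\end{aligned}
$$

The first expression has mean zero at the truth. Both obey the required bounds on the convex set $\{\|u\|\le1,\ \|g\|\le1+\|\nabla\phi(0)\|\}$, which contains the range of $G$. Finally, $G$ is $\sqrt2$-Lipschitz, so applying it to the truncated sample mean gives the last claim. ∎

## Appendix C. Probabilistic bounds

### C.1 The signed estimate

We fix a task and drop its index.

**Lemma C.1.** *Let $\rho(u)=F(J)+\|u-\mu\|^2$. Under Assumption 1 there is an absolute $C_1$ such that*

$$
\mathbb E\Big(\int\rho\,d|\hat Q|\Big)^2\le e^{C_1J}F(J)^2,
$$

*and every Borel function $f$ with $|f|\le\rho$ satisfies*

$$
\Big|\mathbb E\int f\,d\hat Q\Big|\le\big(C_1+e^{C_1J-n/8}\big)F(J).
$$

*Proof.* Write $F=F(J)$. For the analysis, extend the fourth subsample to an infinite i.i.d. sequence. Let $Q^\circ$ be given by (1) for every value of $M$.

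**Medians.** If $e_1,e_2,e_3$ are the errors of the three subsample means, then $\operatorname{med}(e_1,e_2,e_3)^4\le\sum_{i<i'}e_i^2e_{i'}^2$. Hence $\mathbb E(\hat\mu_k-\mu_k)^4\le3\sigma_k^4/n_0^2$ for $k\le n$. Let $V=\sum_{k\notin H}(\hat\mu_k-\mu_k)^2$. Minkowski's inequality and Lemma B.1 give

$$
\|V\|_{L^2}\le CF,\qquad \|\rho(\hat\mu)\|_{L^2}\le CF(1)\le CJF .
\tag{4}
$$

Also, $\sum_{k\in H}h_k^2=S_J^2/(\lambda J)\le CF$.

**Fourier transform.** Put $y_k=(v_k-\mu_k)/h_k$ and $U_i=(W^{(i)}_k/h_k)_{k\in H}$. Let $\tilde q(y)$ be the signed density of $Q^\circ$ in the variable $y$. Integration by parts gives

$$
\int e^{\mathrm i\xi\cdot y}\tilde q(y)\,dy=R(\xi)\prod_{k\in H}\hat\kappa(\xi_k),\qquad
R(\zeta)=e^{-\mathrm i\zeta\cdot\mathbb EU_1}\prod_{i=1}^M\Big(1+\frac{\mathrm i\,\zeta\cdot U_i}{\lambda}\Big),
$$

where $\hat\kappa$ is the Fourier transform of $\kappa$. The function $R$ is entire on $\mathbb C^H$. The Poisson generating function yields

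$$
\mathbb ER(\zeta)=1,\qquad \mathbb E|R(\zeta)|^2=\exp\big(\mathbb E|\zeta\cdot U_1|^2/\lambda\big)\le\exp\big(J\max_k|\zeta_k|^2\big).
\tag{5}
$$

For the inequality, apply Assumption 1 to the real and imaginary parts of $\zeta$ and use $\sum_{k\in H}\sigma_k^2/h_k^2=\lambda J$. By Fourier inversion, $\mathbb E\tilde q(y)=\prod_k\kappa(y_k)$.

**Variation.** Let $\xi\in[-1,1]^H$ and $\alpha\in\{0,1,2,3\}^H$. Cauchy's formula on the unit polydisc around $\xi$, together with (5), gives $\|\partial^\alpha R(\xi)\|_{L^2}\le6^Je^{2J}$. By Plancherel's identity,

$$
\mathbb E\int\tilde q(y)^2\prod_k(1+y_k^2)^3\,dy
=(2\pi)^{-|H|}\,\mathbb E\int\Big|\prod_k(1+\partial_k)^3\Big\{R(\xi)\prod_k\hat\kappa(\xi_k)\Big\}\Big|^2d\xi\le C^J .
$$

Indeed, Leibniz's rule produces at most $C^J$ terms. Each is some $\partial^\alpha R$ times a function bounded by $C^J$ and supported in $[-1,1]^H$.

By Cauchy–Schwarz, $X=\int|\tilde q(y)|\prod_k(1+y_k^2)\,dy$ satisfies $\mathbb EX^2\le(\pi C)^J$. Moreover, $\int\rho\,d|Q^\circ|\le(CF+V)X$, and $V$ is independent of $X$. With (4), this gives

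$$
\Big\|\int\rho\,d|Q^\circ|+\rho(\hat\mu)\Big\|_{L^2}\le e^{C_1J/2}F
\tag{6}
$$

for a large absolute $C_1$. The first claim follows.

**Bias.** By (6), Fubini's theorem applies. Since $\tilde q$ is independent of $\hat\mu$ and its mean is a probability density,

$$
\Big|\mathbb E\int f\,dQ^\circ\Big|\le F+\sum_{k\in H}h_k^2\int y^2\kappa(y)\,dy+\mathbb EV\le CF .
$$

The measures $\hat Q$ and $Q^\circ$ differ only when $M>n_0$. This event has probability at most $\{e\lambda/(n_0+1)\}^{n_0+1}\le e^{-n/4}$. By Cauchy–Schwarz and (6), it changes the expectation by at most $e^{C_1J/2-n/8}F$. ∎

### C.2 Indistinguishable priors

For a finite $I\subset\mathbb N$, write $S_I=\sum_{k\in I}\sigma_k$.

**Proposition C.2.** *Let $I_0,\dots,I_R\subset\mathbb N$ be disjoint, with total size at most $n$ and all $S_{I_r}>0$. There are priors $\Pi_0,\Pi_1$ with finite supports $\mathcal M_0,\mathcal M_1\subset\mathbb R^{\cup_r I_r}$, and two families of laws on $\mathbb R^{\cup_r I_r}$, called sparse and Gaussian. Each family is indexed by its mean $\mu\in\mathcal M_0\cup\mathcal M_1$ and satisfies Assumption 1. Moreover:*

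1. *$\operatorname{dist}(\mathcal M_0,\mathcal M_1)^2\ge c_2\sum_rS_{I_r}^2/(n|I_r|)$, where $c_2=c_0^3/180$.*
2. *In either family, the two mixture laws of $2n$ observations are within $\sum_re^{-3|I_r|}$ in total variation.*
3. *For a single block of size $n$, the two sparse mixtures are equal.*

*Proof.* **Priors.** Different blocks are independent, so fix a block $I$. Retain the coordinates

$$
I'=\{k\in I:\sigma_k\ge S_I/(2|I|)\}.
$$

Then $S_{I'}\ge S_I/2$. Coordinates that are not retained are zero in both $\mu$ and $W$. For $k\in I'$, put

$$
w_k=\frac{\sigma_k}{S_{I'}},\qquad D_k=\Big\lceil\frac{3|I|w_k}{c_0}\Big\rceil,\qquad \gamma_k=\frac{c_0D_k}{30n}.
$$

Since $w_k\ge1/(2|I|)$, we have $D_k\le6|I|w_k/c_0$. Consequently,

$$
\sum_{k\in I'}\gamma_k\le\frac{|I|}{5n},\qquad\text{and}\qquad w(E)\ge c_0\ \Longrightarrow\ \sum_{k\in E}D_k\ge3|I| .
\tag{7}
$$

Under $\Pi_t$, draw $x\sim\nu_t$ from Lemma B.2. Given $x$, draw independent $\xi_k\sim\mathrm{Bin}(D_k,1/2)$ conditioned to have parity $x_k$. Set

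$$
\mu_k=\sigma_k\sqrt{\gamma_k}\,(2\xi_k/D_k-1).
$$

**Separation.** Two values of $\xi_k$ with different parities give a squared difference in $\mu_k$ of at least

$$
\frac{4\sigma_k^2\gamma_k}{D_k^2}\ge\frac{c_0^2\,w_kS_I^2}{180\,n|I|}.
$$

By Lemma B.2, the parities under the two priors differ on weight at least $c_0$ in every block. Summing proves part 1.

**Sparse family.** Give each observation the label $k$ with probability $\gamma_k$, over all retained coordinates. By (7), these probabilities sum to at most $1/5$. An unlabeled observation has $W=0$. Given label $k$, let $W=\pm\sigma_k\gamma_k^{-1/2}e_k$, where $e_k$ is the $k$th basis vector and the plus sign has probability $\xi_k/D_k$. Then $\mathbb EW=\mu$, and the second-moment matrix is diagonal with entries at most $\sigma_k^2$.

The law of the $2n$ labels does not depend on $\mu$. Condition on them, and let $n_k$ count label $k$. The probability of any sign pattern is $\prod_kp_k(\xi_k)$, where $p_k$ is a polynomial of degree $n_k$. If $n_k<D_k$, then

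$$
\sum_i(-1)^i\binom{D_k}{i}p_k(i)=0,
$$

so $\mathbb E[p_k(\xi_k)\mid x_k]$ does not depend on $x_k$.

Within a block, the conditional law of the signs therefore depends on $\nu_t$ only through its marginal on $E=\{k:n_k\ge D_k\}$. By Lemma B.2 and (7), the two conditional laws agree unless some block $I$ receives at least $3|I|$ labels. The number it receives is binomial with mean at most $2|I|/5$. Chernoff's inequality bounds this probability by $(2e/15)^{3|I|}\le e^{-3|I|}$. If $|I|=n$, the event is impossible. This proves parts 2 and 3 for the sparse family.

**Gaussian family.** Let the retained coordinates be independent $\mathcal N(\mu_k,\sigma_k^2/2)$. Since $\sum_k\mu_k^2/\sigma_k^2\le\sum_k\gamma_k\le1/5$, Cauchy–Schwarz gives Assumption 1.

The sample means are sufficient and have standard deviations $\sigma_k/(2\sqrt n)$. In these units, consecutive values of $\mu_k$ are $\omega_k=4\{c_0/(30D_k)\}^{1/2}$ apart. Write the density of the $k$th standardized mean, given $x_k$, as $f_k+(-1)^{x_k}\delta_k$. Here $f_k$ is a probability density. The function $\delta_k$ is $2^{-D_k}$ times a $D_k$th finite difference, with step $\omega_k$, of a translate of the standard normal density $\varphi$.

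The Hermite polynomial bound $\|\varphi^{(D)}\|_1\le\sqrt{D!}$ gives

$$
\|\delta_k\|_1\le\big(\omega_k\sqrt{D_k}/2\big)^{D_k}\le e^{-2D_k}.
$$

Expand $\prod_k\{f_k+(-1)^{x_k}\delta_k\}$ and average over $\nu_t$. The term with factors $\delta_k$ for exactly $k\in E$ is the same for $t=0$ and $t=1$ whenever $w(E)<c_0$. By (7), the total variation distance for the block is at most

$$
\sum_{E:\,w(E)\ge c_0}\ \prod_{k\in E}\|\delta_k\|_1\le2^{|I|}e^{-6|I|}\le e^{-3|I|}.
$$

Summing over the independent blocks completes the proof. ∎

## Appendix D. Proof of main results

### D.1 Proof of Theorem 2

Take $I_0=[L]$ and $I_r=(2^{r-1}L,2^rL]\cap\mathbb N$ for $r\ge1$. Choose $R$ with $2^RL\le n<2^{R+1}L$. Monotonicity of the spectrum gives $\sum_{k\in I_{r+1}}\sigma_k^2\le2S_{I_r}^2/|I_r|$. Hence

$$
nF(L)\le3\sum_{r=0}^RS_{I_r}^2/|I_r| .
$$

Apply Proposition C.2 to those of $I_0,\dots,I_R$ with $S_{I_r}>0$. The supports are at distance at least $d$, where $d^2=c_2F(L)/3$. Put $\Delta=d^2/16$. Lemma E.3 gives a smooth $\phi$ that equals $\Delta$ near $\mathcal M_0$ and $0$ near $\mathcal M_1$.

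Under both hypotheses, $\theta^*+\phi(\mu_j)=\Delta$. The responses are therefore i.i.d. $\mathcal N(\Delta,1)$ and independent of the features. If $\log(em)\le n$, then $L\ge\log(em)$, and either family gives

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le m\sum_re^{-3|I_r|}\le3me^{-3L}\le\frac1{6m^2}.
$$

Otherwise $L=n$, and the sparse family gives $\mathbb P_0=\mathbb P_1$. This proves part 1.

The supports lie in the unit ball and $\nabla\phi$ vanishes on them, so $\|\nabla\phi(0)\|\le1$. Lemma B.3 gives all of part 2 except the pilot condition. For that condition, use the task means of $Y$. Their largest error is at most $\Delta+O_P(\sqrt{\log(em)/n})$. Under the stated restrictions this is $o_P(n^{-\alpha})$ for every $\alpha<1/4$. ∎

### D.2 Proof of Theorem 1

**Lower bound.** In the model of Theorem 2, every estimator satisfies

$$
\mathbb E_0|\tilde\theta|+\mathbb E_1|\tilde\theta-\Delta|\ge\Delta\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}\ge5\Delta/6 .
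$$

Both expectations are averages of risks at admissible laws, so $\mathcal R\gtrsim F(L)$.

Now fix all the $\mu_j$ and compare $\theta^*=0$ with $\theta^*=N^{-1/2}$. This shifts $2N$ independent unit-variance Gaussians by $N^{-1/2}$, so the total variation distance is a constant less than one. The same inequality gives $\mathcal R\gtrsim N^{-1/2}$.

**Upper bound.** Let $c_1=1/\{8(C_1+2)\}$ and $F=F(J)$. Since $L\le\min\{n,2+\log m\}$, our choice of $J$ and Lemma B.1 give

$$
J^2e^{C_1J}\le Cm,\qquad e^{C_1J-n/8}\le C,\qquad F\le CF(L).
\tag{8}
$$

Put $\hat T=\hat A\theta^*-\hat B$. Let $T^\circ$ and $A^\circ$ be $\hat T$ and $\hat A$ with each $\hat Q_j$ replaced by $\delta_{\mu_j}$. Because $\hat Q_j$ has mass one,

$$
\hat T-T^\circ=\frac1m\sum_j\int r_j\,d\hat Q_j,\qquad
r_j(u)=\frac1n\sum_{Z\in\mathcal D_{j,2}}\{\psi_j(\theta^*,u,Z)-\psi_j(\theta^*,\mu_j,Z)\}.
$$

Let $\rho_j(u)=F+\|u-\mu_j\|^2$. Assumption 2 and the bound $1/n\le JF$ imply $|\mathbb Er_j(u)|\le\Lambda\rho_j(u)$ and

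$$
\|r_j(u)\|_{L^2}\le\Lambda\|u-\mu_j\|^2+\Lambda n^{-1/2}\|u-\mu_j\|\le2\Lambda J\rho_j(u).
$$

The process $r_j$ is independent of $\hat Q_j$. Condition on $\hat Q_j$, and apply Minkowski's integral inequality, Lemma C.1 and (8). The integrals converge absolutely almost surely, and

$$
\Big|\mathbb E\int r_j\,d\hat Q_j\Big|\le CF,\qquad \mathbb E\Big(\int r_j\,d\hat Q_j\Big)^2\le CmF^2 .
$$

The corresponding process for $a_j$ has $L^2$ norm at most $\Lambda\|u-\mu_j\|\le\Lambda\rho_j(u)/\sqrt F$. The same argument bounds the mean of its integral by $C\sqrt F$ and the second moment by $CmF$. Since the tasks are independent,

$$
\mathbb E(\hat T-T^\circ)^2\le CF^2,\qquad \mathbb E(\hat A-A^\circ)^2\le CF .
\tag{9}
$$

Both $\mathbb E(T^\circ)^2$ and $\operatorname{Var}A^\circ$ are at most $\Lambda^2/N$, and $\mathbb EA^\circ=\Psi\ge1/\Lambda$. Chebyshev's inequality gives $\mathbb P\{\hat A<1/(2\Lambda)\}\le C(F+1/N)$. Outside this event, $|\hat\theta-\theta^*|\le2\Lambda|\hat T|$. Therefore

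$$
\mathbb E|\hat\theta-\theta^*|\le2\Lambda\,\mathbb E|\hat T|+C(F+1/N)\le C\{N^{-1/2}+F(L)\}.\qquad∎
$$

### D.3 Proof of Theorem 3

For part 1, (8) and (9) give $\sqrt N(\hat T-T^\circ)=o_P(1)$ and $\hat A-\Psi=o_P(1)$. Lyapunov's theorem gives $\sqrt{N/\Omega}\,T^\circ\Rightarrow\mathcal N(0,1)$. Now $\hat B/\hat A-\theta^*=-\hat T/\hat A$, and clipping is inactive with probability tending to one. Slutsky's lemma gives the claim.

For part 2, uniform convergence would pass to the mixtures $\mathbb P_0$ and $\mathbb P_1$. With $\Phi$ the standard normal distribution function, we would have

$$
\mathbb P_0(\tilde\theta\le0)\to\tfrac12,\qquad \mathbb P_1(\tilde\theta\le0)=\Phi\big(-\sqrt{N/v}\,\Delta\big)+o(1).
$$

Since $\liminf\sqrt N\Delta>0$, this contradicts $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. ∎

### D.4 Proof of Theorem 4

For each $i\ge2$, apply Proposition C.2 with $2^i$ in place of $n$ and the single block $B_i=(2^i,2^{i+1}]\cap\mathbb N$. Use the sparse family. The supports have squared distance at least $c_2\sigma_{2^{i+1}}^2$. By Lemma B.1, they lie in the ball of radius $2^{-\beta i}$.

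Lemma E.3 gives $\phi_i$ on $\mathbb R^{B_i}$ with gap $\Delta_i=c_2\sigma_{2^{i+1}}^2/16$. Both $\phi_i$ and its gradient vanish at a point of that ball. Hence

$$
\|\nabla\phi_i(v)\|\le\|v\|+2^{-\beta i},\qquad |\phi_i(v)|\le\tfrac12(\|v\|+2^{-\beta i})^2 .
$$

It follows that $\phi(u)=\sum_i\phi_i(u_{B_i})$ converges on $\ell^2$ and has the 1-Lipschitz gradient $(\nabla\phi_i(u_{B_i}))_i$. This gradient is Gâteaux differentiable by dominated convergence, because its $i$th difference quotient in direction $h$ has norm at most $\|h_{B_i}\|$.

Take (2)–(3) with this $\phi$, and let the law of $W$ range over the union of the sparse families. In the $i$th family, $W-\mu$ is supported on $B_i$, where $\nabla\phi(\mu)$ vanishes. Lemma B.3 therefore gives the stated conditions for every $n$.

Given $n$, choose $i$ with $2^{i-1}<n\le2^i$. Use the priors of the $i$th family with targets $0$ and $\Delta_i$. The responses have the same law under both hypotheses and are independent of the features. By Proposition C.2, the features of a task have the same law for $2^{i+1}$ observations, and hence for $2n$. The data laws thus agree for every $m$, while $\Delta_i\asymp n^{-2\beta}\asymp s(n)^{-2}$. ∎

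## Appendix E. Technical lemmas

Notation in this section is local. The first lemma is a form of the scheme of Komargodski et al. (2016). The second is the standard random-code construction (see Chen et al., 2007). We include their short proofs.

**Lemma E.1.** *Let $\mathcal A$ be a family of nonempty subsets of $[R]$ that is closed under taking supersets. A bit $t$ can be shared so that party $i$ holds $2^{i-1}$ bits, the shares of each $B\in\mathcal A$ determine $t$, and the shares of each $B\notin\mathcal A$ have a joint law that does not depend on $t$.*

*Proof.* Put $r_\emptyset=t$ and $r_A=0$ for $A\in\mathcal A$. Let all other $r_A$ be independent fair bits. Party $i$ receives $r_A\oplus r_{A\cup\{i\}}$ for every $A\subseteq[i-1]$.

If $B\in\mathcal A$, telescoping along the initial segments of $B$ gives $r_\emptyset\oplus r_B=t$.

If $B\notin\mathcal A$, then no subset of $B$ is in $\mathcal A$. Flipping $r_A$ for all $A\subseteq B$ is then a measure-preserving bijection between the cases $t=0$ and $t=1$. It fixes the shares of $B$, since for $i\in B$ we have $A\subseteq B$ exactly when $A\cup\{i\}\subseteq B$. ∎

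**Lemma E.2.** *Let $h\ge1$ and $l\ge10h$. There is a randomized encoding of $h$ bits into $l$ bits with two properties. Encodings of different messages differ in more than $l/20$ positions. For every message, any set of at most $l/20$ positions is uniformly distributed.*

*Proof.* Let $g=\lfloor l/2\rfloor$. Choose uniformly random matrices $A\in\mathbb F_2^{l\times h}$ and $B\in\mathbb F_2^{l\times g}$. Encode $z$ as $Az+Br$, with $r$ uniform on $\mathbb F_2^g$.

Call a vector *light* if it has at most $l/20$ nonzero entries. The binary entropy bound shows that there are at most $2^{0.29l}$ light vectors. The probability that some $(z,r)\ne0$ has a light image is at most $2^{h+g-0.71l}\le2^{-0.11l}$. The probability that some nonzero light $v$ has $v^\top B=0$ is at most $2^{0.29l-g}\le2^{1/2-0.21l}$.

These bounds sum to less than one for $l\ge10$, so some pair $(A,B)$ avoids both events. Avoiding the first gives the distance property. Avoiding the second makes every set of at most $l/20$ rows of $B$ linearly independent, which gives uniformity. ∎

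**Lemma E.3.** *Let $\mathcal M_0,\mathcal M_1$ be finite subsets of a Euclidean space at distance at least $d>0$. There is a $C^\infty$ function $\phi$ with $\|\nabla^2\phi\|_{\rm op}\le1$ that equals $d^2/16$ near $\mathcal M_0$ and $0$ near $\mathcal M_1$.*

*Proof.* We use the extension theorem of Wells (1973); see also Azagra et al. (2018). It states that values $f$ and gradients $g$, prescribed on a subset of a Hilbert space, extend to a function with 1-Lipschitz gradient if and only if

$$
f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac14\|x-y\|^2-\tfrac14\|g(x)-g(y)\|^2
$$

for all $x,y$ in the subset.

Prescribe $g=0$ on the closed $d/4$-neighborhoods of both sets. Prescribe $f=d^2/16$ on the first neighborhood and $f=0$ on the second. The neighborhoods are at distance at least $d/2$, so the condition holds. Convolving the extension with a smooth probability density supported in the ball of radius $d/8$ gives $\phi$. ∎
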